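# Full-Capacity Streaming with Logarithmic Delay over Regular Expanders That Change in Every Slot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Srikant showed that a peer-to-peer network formed by $M$ random 1-regular digraphs can stream at its capacity of $M$ chunks per slot, with $O(\log N)$ delay, to all but a vanishing fraction of its $N$ nodes. Their analysis holds the topology fixed while the stream flows. We let the topology change in every slot, on a fixed node set and independently of the algorithm's random choices. Each topology must be an $M$-regular expander in which every cut with at least two nodes on each side has more than $M$ edges in each direction. For every fixed $M\ge2$, we give a distributed algorithm, without trees or coding, that streams at rate exactly $M$ and delivers each chunk to every peer within $O(\log N)$ slots with high probability. The cut condition cannot be dropped. If cuts of exactly $M$ edges are allowed, bounded delay at rate $M$ can be impossible, even with network coding and knowledge of all future topologies. As an application, random Hamiltonian-cycle overlays without repeated neighbors sustain full rate and logarithmic delay at any rate of peer replacement, provided that each departing peer hands its buffer to its replacement.

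## I. Introduction

Take $N$ nodes, one of which is a source, and connect them by $M$ directed Hamiltonian cycles whose edges each carry one chunk per time slot. The broadcast capacity of this network is $M$, and by Edmonds' theorem [4] it is achieved by sending $M$ substreams down edge-disjoint arborescences. Random cycles are attractive as a peer-to-peer (P2P) overlay because they are easy to maintain as peers come and go [3]. However, every arrival or departure changes the graph, and with it the arborescences. When $N$ is large, many such changes happen during the flight of a single chunk. Edmonds' theorem says nothing about this situation, and its natural analogue for time-varying networks is false [5].

Kim and Srikant proved that random cycles support any fixed fraction of the capacity with $O(\log N)$ delay [2]. In [1] they reached the full capacity, with the same order of delay, for all but an $o(1)$ fraction of the peers. Their goal was to combine optimal rate, optimal delay, few neighbors and robustness to churn. In both papers, churn determines the distribution of the graph, and the stream is then analyzed on one frozen sample. This leaves open whether full rate and small delay can be kept *while* the graph changes. The difficulty is that a system at capacity has no slack. A peer receives at most $M$ chunks per slot and needs $M$, so it can never make up for a wasted slot.

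In this paper, we show that they can be kept, even if the entire overlay is replaced in every slot. We require that each overlay be an $M$-regular expander whose only cuts of $M$ edges are those around a single node, and that the overlays not depend on the algorithm's coins. We give a distributed algorithm that sends uncoded chunks at rate exactly $M$. Each chunk reaches **every** peer within $O(\log N)$ slots with probability $1-N^{-a}$, for any fixed $a$ (Theorem 1). It follows that every infinite sequence of such overlays has a lossless schedule with rate $M$ and delay $O(\log N)$, which is a time-varying counterpart of Edmonds' theorem with a delay bound (Corollary 1). The result applies to random cycles with as few as four neighbors per peer, at any rate of peer replacement, if repeated neighbors are avoided and buffers are handed over (Corollary 2). We also show that the cut condition is needed. Alternating between two expanders of capacity $M$ that violate it forces unbounded delay on every scheme of rate $M$, coded or not (Theorem 2).

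We next compare these results with earlier work. Structured schemes build trees and repair them [6], [7]. The delay bound of [7] under churn contains a term that diverges as the rate approaches capacity. Among unstructured schemes, random useful forwarding is stable on a fixed graph at every rate strictly below capacity [8], and logarithmic delay has been obtained on complete graphs for a fraction of the stream [9], [10]. Uncoded dissemination in adversarial dynamic networks is studied in [11]–[13]. Those papers assume only connectivity, so their bounds are necessarily at least linear in $N$. In that generality, random useful forwarding can be polynomially slower than optimal [13]. For static networks, [15] shows that routing completes a broadcast within an $O(\log N)$ factor of the time needed by coding. The closest result is due to Haeupler [14]: random linear network coding delivers $k$ messages over changing expanders in $O(k+\log N)$ rounds. It tolerates an adaptive adversary, which ours does not. It bounds the time to decode a whole batch, and applying it batch by batch to a stream gives up a constant factor in rate. We know of no earlier scheme, coded or uncoded, that attains the exact capacity with logarithmic delay per chunk on arbitrarily changing expanders.

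Several ingredients are borrowed. The random useful rule, and the idea of controlling all sets of peers with geometrically separated thresholds, come from [8]. We also use threshold load balancing [16], [17], binary splitting of tokens [18], a product inequality for exclusion processes in the style of Liggett [19], and a random-subset argument as in [20].

Section II gives the model and the algorithm, and Section III states the results. Section IV presents the steps of the analysis, whose proofs are in the appendix.

## II. System Model

The node set $V$ consists of a source $r$ and a set $W$ of $n=N-1$ peers. The integer $M\ge2$ is fixed. The source creates $M$ chunks in each slot $t=1,2,\dots$. An edge carries one chunk per slot, and a received chunk can be forwarded from the next slot on. Before the transmissions of a slot, neighbors may exchange a constant number of control messages of $O(\log N)$ bits. All nodes know the slot number and the parameters of the algorithm. Logarithms are natural.

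### A. Overlays and Peer Pairing

An *overlay* is the superposition of $M$ loop-free 1-regular digraphs on $V$, called *layers*. Parallel edges are allowed. Let $e(S,S')$ be the number of edges from $S$ to $S'$. By regularity, $\delta(S):=e(S,V\setminus S)=e(V\setminus S,S)$.

**Definition 1.** For $0<\phi\le1$, an overlay is *$\phi$-good* if
$$\delta(S)\ge\max\{M+1,\ \phi\min(|S|,N-|S|)\}\qquad\text{whenever }2\le|S|\le N-2 .$$

Slot $t$ uses an overlay $G_t$. The sequence $G_1,G_2,\dots$ is chosen independently of the coins of the dissemination algorithm, and a node learns its neighbors in $G_t$ only in slot $t$. Consecutive overlays need not be related.

One way to produce such a sequence is the pairing rule of [2], [3], run with a constant population as in [21]. We use Hamiltonian cycles because the layers of [1] may contain loops, and a peer with a loop cannot receive at rate $M$. Call an overlay *simple* if no two edges join the same unordered pair of nodes.

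**Algorithm 1 (peer replacement).**

1. The initial overlay is uniform among the simple superpositions of $M$ Hamiltonian cycles.
2. When a peer $v$ leaves, its parent in each layer links to its child in that layer.
3. A newcomer inherits the name and the state of $v$. It breaks into an independent, uniformly random edge of each layer.
4. If the result is not simple, the newcomer takes the former position of $v$ in every layer instead.

The state passed on in step 3 has $O(\log N)$ chunks, and this transfer is not charged to the overlay edges. The times and names of the departures are arbitrary but fixed in advance. Any finite number of them may occur between two slots.

### B. Chunk Dissemination Algorithm

Let $Q=16M+8$ and $s=\lceil K\log N\rceil$, where $K$ is a large constant. A *frame* consists of $Q$ slots. Its first four slots are *service slots*, named split, push, carry and rescue. The others are *ordinary*. An *epoch* consists of $4s$ frames, that is, $E=4Qs$ slots. *Batch $i$* is the set of $J=ME$ chunks created in epoch $i$. The remaining parameters are
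$$\psi=\frac{\phi}{M+1},\qquad \beta=\frac{\psi}{4M},\qquad \lambda=1+\frac\beta8,\qquad c_1=\frac{\beta^2\psi}{512M^2},$$
$$\rho=\Big(1-\frac{\phi^2}{4M(M+1)^2}\Big)^{1/2},\qquad c_2=\frac{1-\rho}{6},\qquad \epsilon=\frac{c_2^2}{1024MQ},$$
$$\Lambda=4+\Big\lceil\frac{12M^2Q}{\psi\epsilon}\Big\rceil,\qquad L=\Big\lceil\frac{256MQ\Lambda}{c_2^2}\Big\rceil,$$
$$A=\Big\lfloor\Big(\frac{c_1}{16MQ}\Big)^2J\Big\rfloor,\qquad B=6J,\qquad k_0=\lceil\log^2J\rceil .$$
The first three lines are constants depending only on $M$ and $\phi$. The quantities $A,B,E,J$ are $\Theta(s)$, and $A\le s$.

In each slot, at most one chunk is *nominated* on each edge between two peers, by rules given below. A nominated chunk is always held by the tail of the edge.

**Algorithm 2 (one slot).**

1. The source sends a different new chunk on each of its outgoing edges.
2. Each peer $v$ considers its incoming edges from other peers in the order of their layers. A chunk is *available* on $(u,v)$ if $u$ holds it, $v$ lacks it, and it has not been assigned to an earlier incoming edge of $v$.
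3. If the edge has a nominated chunk that is available, that chunk is assigned to it. Otherwise a uniformly random available chunk is assigned, if there is one. All assigned chunks are transmitted.
4. (*Overflow.*) A peer that now lacks more than $B$ chunks writes off the oldest of them until it lacks $B$.
5. (*Expiry.*) At the end of epoch $i+\Lambda$, each peer writes off the chunks of batch $i$ that it lacks.

To *write off* a chunk is to store a blank under its index. The blank counts as held and is forwarded like the chunk itself. We will show that blanks are rarely created. Expired batches are never transmitted again, so a peer stores only $O(\log N)$ chunks. The rules have the following consequence:

$(*)$ *The head of an edge holds the chunk nominated on that edge by the end of the slot.*

Nominations come from five routines. The first four act on batch $i$ in four consecutive epochs. Their *tokens* and *carriers* are control information. Whenever a token crosses an edge between peers, its chunk is nominated there, so a peer holds the chunk of each of its tokens.

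**Launch (ordinary slots of epoch $i$).** A peer that receives a new chunk from the source, in any slot, also receives the unique token of that chunk. Let $k_v$ be the number of tokens of batch $i$ at $v$ at the start of the slot. An edge $(u,v)$ between peers is *steep* if $k_u\ge k_v+A$. Peer $u$ passes one token along each steep outgoing edge, drawing these tokens uniformly without replacement.

**Split (split slots of epoch $i+1$).** Each token starts with weight $\omega_0$, the largest power of two not exceeding $n/(2J)$. A token of weight $\omega$ has *value* $1$ if $\omega=1$, and $N^2\omega^2$ otherwise. If the tokens at $v$ have values $p_1\ge p_2\ge\cdots$, put
$$\Psi_v=\sum_j\lambda^{j-1}p_j .$$
Each peer picks one of its $2M$ incident edges uniformly at random. An edge $(u,v)$ picked by both of its ends has up to three options:

- do nothing;
- move a heaviest token of $u$ to $v$;
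- if that token has weight at least 2, divide it into two tokens of half the weight and move one of them to $v$.

It takes an option that minimizes $\Psi_u+\Psi_v$.

**Push (push slots of epoch $i+2$).** A peer with at most $k_0$ tokens starts a list containing their chunks. Every other peer starts an empty list. In each push slot, a peer with a nonempty list picks a uniformly random entry and nominates it on all its edges to peers. The heads add it to their lists.

**Carry (carry slots of epoch $i+3$).** Every node, including the source, creates $M+1$ carriers. Each is labeled with an independent uniformly random chunk of batch $i$. In each carry slot, every node shuffles its $M+1$ carriers uniformly, keeps one, and sends one along each outgoing edge. A carrier is *live* until it first visits the source, its starting node counting as a visit. A live carrier becomes *loaded* when it is at a peer that holds its label. A live loaded carrier nominates its label on every edge between peers that it crosses.

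**Rescue (all rescue slots).** Each edge $(u,v)$ between peers nominates the oldest chunk that $u$ holds and $v$ lacks, if there is one.

Different routines use different slots, so their nominations never conflict. Buffer maps and multisets of token weights both fit in $O(\log N)$ bits.

## III. Streaming Rate and Delay

No scheme has rate above $M$, because a peer has $M$ incoming edges. No scheme has delay below $\log_{M+1}N-1$, because the set of nodes reached from the source grows by a factor of at most $M+1$ per slot. Our main result attains the first bound exactly and the second up to a constant factor.

**Theorem 1.** *Fix $M\ge2$, $0<\phi\le1$ and $a>0$. There are constants $K,C,N_0$ such that the following holds for $N\ge N_0$. Let $G_1,G_2,\dots$ be any fixed sequence of overlays. Let $t$ be a slot such that $G_{t'}$ is $\phi$-good whenever $|t'-t|\le C\log N$. Then, with probability at least $1-N^{-a}$, Algorithm 2 delivers all $M$ chunks created in slot $t$ to all peers by slot $t+C\log N$.*

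The bound is uniform in $t$. It also allows arbitrary overlays outside the stated window, so the algorithm recovers from a bad period in $O(\log N)$ slots.

**Corollary 1.** *Fix $M\ge2$ and $\phi$, let $N$ be large, and suppose that every $G_t$ is $\phi$-good.*

*(a) For fixed $b$ and $k\le N^b$, Algorithm 2 broadcasts $k$ chunks in $\lceil k/M\rceil+O(\log N)$ slots with probability at least $1-1/N$.*

*(b) There is an uncoded schedule, depending on the whole sequence, that delivers every chunk of the infinite rate-$M$ stream to every peer with delay $O(\log N)$.*

The proof is in Appendix H. To apply Theorem 1 to peer replacement, we need the following lemma, proved in Appendix I.

**Lemma 1.** *A uniformly random simple superposition of $M\ge2$ Hamiltonian cycles is $\frac1{100}$-good with probability $1-O(N^{-2})$.*

**Corollary 2.** *Run Algorithms 1 and 2 together, with any fixed $M\ge2$ and any departure schedule fixed in advance. For every $t$, with probability $1-O(N^{-2}\log N)$, the chunks created in slot $t$ reach all peers within $O(\log N)$ slots. Here a newcomer is credited with the chunks that it inherits.*

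*Proof.* A replacement of $v$ proposes a uniform choice among the superpositions of cycles that agree with the current one after $v$ is spliced out. This transition kernel is symmetric, and it stays symmetric when non-simple proposals are rejected. Hence each $G_t$ is uniform among the simple superpositions. Apply Lemma 1 to the $O(\log N)$ slots around $t$. Then condition on the overlays and apply Theorem 1 with $a=2$. ∎

On a fixed graph, cuts of $M$ edges suffice for rate $M$. Definition 1 asks for one more edge, and the next theorem shows why. Here the chunks are independent uniform symbols, and an edge may carry any symbol computed from what its tail has received. Coins and control messages are independent of the chunk contents. A chunk is delivered to a peer once it is a function of the symbols that the peer has received.

**Theorem 2.** *For each $M\ge2$ and all large $N$, there are two superpositions $G',G''$ of $M$ Hamiltonian cycles, both satisfying*
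$$\delta(S)\ge\max\{M,\ \min(|S|,N-|S|)/400\}\qquad(\emptyset\ne S\subsetneq V),$$
*for which the following statements hold. They cover all schemes of rate $M$, including coded schemes that know the sequence of overlays.*

*(a) There is a sequence in $\{G',G''\}$ on which no scheme delivers all chunks to all peers with bounded delay.*

*(b) For every integer $D\ge0$, there is a sequence in $\{G',G''\}$ on which every randomized scheme has a slot whose chunks fail to reach all peers within delay $D$ with probability at least $(D+1)^{-2}$.*

The proof is in Appendix J. Thus, if $M+1$ is replaced by $M$ in Definition 1 and $\phi\le1/400$, the guarantee of Theorem 1 requires delay at least $N^{a/2}-1$.

## IV. Spread of a Batch

We prove Theorem 1 by showing that no blank is created for the batch in question. A set $T$ of peers *lacks* a chunk if none of its members holds it. The argument has three steps.

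**Step 1:** Within four epochs, each chunk of a batch reaches a constant fraction of the peers, and every $L$ peers together hold almost the whole batch.

**Step 2:** This diversity passes from sets of size $L$ down to pairs. Each parent of a lagging peer then has something useful to send, so no overflow occurs.

**Step 3:** The rescue slots deliver the batch to the remaining peers before it expires.

Throughout, $K$ is large in terms of $M$ and $\phi$, and $N$ is large in terms of all constants. A probability is *negligible* if it is at most $N^{C'}e^{-c's}$, where $C',c'>0$ depend only on $M$ and $\phi$. Each probability bound holds conditionally on any history before the first epoch that it involves. Epochs and batches with index below 1 are ignored.

The source's edges are reserved for new chunks, so we first record that the peers expand among themselves.

**Lemma 2.** *In a $\phi$-good overlay, $e(S,W\setminus S)\ge\psi\min(|S|,n-|S|)$ for every $S\subseteq W$.*

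*Proof.* We may assume $\emptyset\ne S\ne W$. At most $M$ edges go from $S$ to $r$. If $|S|\ge2$, then $\delta(S)\ge M+1$, so $e(S,W\setminus S)\ge\delta(S)-M\ge\delta(S)/(M+1)$. If $S=\{v\}$, at least $M+1$ edges leave $\{r,v\}$, and at most $M$ of them start at $r$. ∎

### A. Seeding a Batch

In this subsection, the overlays of epochs $i,\dots,i+3$ are $\phi$-good. Launch uses the ordinary slots to move tokens away from the source as fast as they arrive.

**Lemma 3.** *At the end of epoch $i$, no peer has more than $c_1s$ tokens of batch $i$.*

Split must now multiply $J=\Theta(\log N)$ chunks in only $O(\log N)$ slots, so it cannot treat them one at a time. The function $\Psi_v$ penalizes both heavy tokens and crowded peers. Along an edge where $\Psi$ drops substantially, either a move or a division makes progress.

**Lemma 4.** *Except with negligible probability, at the end of epoch $i+1$ each chunk of batch $i$ has a token at $n/(8Jk_0)$ or more peers that have at most $k_0$ tokens each.*

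Push removes the factor $k_0$.

**Lemma 5.** *Given the conclusion of Lemma 4, except with negligible probability, each chunk of batch $i$ is held by at least $N/s$ peers at the end of epoch $i+2$.*

The carriers perform dependent random walks, but their visits obey a Chernoff bound.

**Lemma 6.** *At the start or the midpoint of epoch $i+3$, fix a set $\mathcal C$ of carriers and a set $Z$ of nodes. Let $Y$ be the number of carriers in $\mathcal C$ that visit $Z$ at that time or in the next $2s$ carry slots. If $0\le\mu\le c_2|\mathcal C|\min\{1,s|Z|/N\}$, then $P[Y\le\mu/2]\le e^{-\mu/8}$.*

Call batch $i$ *seeded* if the following hold at the end of epoch $i+3$:

- **(S1)** each of its chunks is held by at least $\epsilon n$ peers;
- **(S2)** each set of $L$ peers lacks at most $J/\Lambda$ of its chunks.

**Proposition 1.** *Batch $i$ is seeded except with negligible probability.*

These five statements are proved in Appendices A–E.

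### B. Deficits of Small Sets

Let the *deficit* $\Delta_t(T)$ be the number of chunks created in slots $1,\dots,t$ that $T$ lacks at the end of slot $t$. The overflow rule ensures $\Delta_t(\{v\})\le B$.

By (S2), sets of size $L$ have deficit well below $B$. Now suppose that a smaller set $T$ has deficit close to $B$. Its members then hold nearly the same chunks, while every outside peer holds many chunks that $T$ lacks. Almost every edge entering $T$ therefore brings a chunk that is new to all of $T$. There are at least $M+1$ such edges and only $M$ chunks are created per slot, so the deficit falls. This is the step that exploits the extra edge to avoid any loss of rate.

**Proposition 2.** *Let $\Gamma=L+\Lambda+1$, and suppose that the overlays of epochs $i-\Gamma,\dots,i+\Lambda$ are $\phi$-good. Except with negligible probability, batches $i-\Gamma,\dots,i+\Lambda-4$ are seeded and no overflow occurs in epochs $i,\dots,i+\Lambda$.*

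The proof is in Appendix F.

### C. Delivery to the Remaining Peers

Only one slot per frame is a rescue slot. This is enough, because a peer lacks at most $B$ chunks, which is far fewer than are created during the lifetime of a batch.

**Proposition 3.** *Suppose that every chunk of batches $1,\dots,i$ is held by at least $\epsilon n$ peers at the end of epoch $i+3$, and that the overlays of epochs $i+4,\dots,i+\Lambda$ are $\phi$-good. Then every peer holds all these chunks before batch $i$ expires.*

The proof is in Appendix G.

*Proof of Theorem 1.* Choose $K$ so that the negligible probability in Proposition 2 is at most $N^{-a}$. Choose $C$ so that $C\log N\ge(\Gamma+1)E$. Let slot $t$ lie in epoch $i$, and suppose that the event in Proposition 2 occurs. At the end of epoch $i+3$, each batch with index at most $i$ is seeded or has expired, so Proposition 3 applies. No chunk of batch $i$ is written off by overflow, and none is missing at expiry. Hence no blank is ever created for batch $i$. All peers therefore have its actual chunks by the end of epoch $i+\Lambda$. ∎

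## V. Conclusions

On regular expanders whose nontrivial cuts exceed the degree, full rate and logarithmic delay survive arbitrary rewiring that is independent of the algorithm's coins. Without the extra edge across cuts, coding and foresight together cannot guarantee bounded delay at full rate.

Our constants are far too large for direct use. The model also assumes synchronized slots and a constant population with buffer handover. We have not treated abrupt departures or an adversary that observes the buffers. It would be interesting to know whether random useful forwarding alone achieves polylogarithmic delay on good overlays.

## Appendix

### A. Proof of Lemma 3

Let $R=\lceil\sqrt{J/A}\rceil+1$, which is bounded by a constant, and let $h(j)=\sum_{l=1}^j2A(R-l)$. Write $k(S)=\sum_{v\in S}k_v$. We show by induction that at every frame boundary of epoch $i$,
$$k(S)\le h(|S|)\qquad\text{for all }S\subseteq W\text{ with }|S|\le R-1. \tag{1}$$
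This holds initially. It always holds for $|S|=R-1$, since $h(R-1)=AR(R-1)\ge J$.

Let $|S|=j$ with $1\le j\le R-2$. During a frame, each $k_v$ changes by at most $MQ$. So we may assume that $k(S)>h(j)-jMQ$ at the start of the frame. Apply (1) to $S\setminus\{u\}$ and $S\cup\{v\}$, for $u\in S$ and $v\in W\setminus S$. At the start of the frame this gives
$$k_u>2A(R-j)-jMQ,\qquad k_v<2A(R-j-1)+jMQ .$$
Throughout the frame, therefore, $k_u-k_v\ge2A-2RMQ\ge A$. In each ordinary slot, all edges from $S$ to $W\setminus S$ are steep, and no edge in the opposite direction is.

Since $\delta(S\cup\{r\})\ge M+1$ and $e(r,W\setminus S)=M-e(r,S)$, we have $e(S,W\setminus S)\ge e(r,S)+1$. Thus $k(S)$ falls by at least one in each ordinary slot. It rises by at most $M$ in each service slot. As $Q-4\ge4M$, it does not increase over the frame, and (1) follows.

Finally, $h(1)=2A(R-1)\le4\sqrt{AJ}\le c_1s$. ∎

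### B. Proof of Lemma 4

Among all orderings of the values at a peer, the decreasing one minimizes $\sum_j\lambda^{j-1}p_j$. Hence adding a token of value $p$ at $v$ results in $\Psi_v'\le p+\lambda\Psi_v$. Also, halving a weight divides the value by at least four.

Call an edge $(u,v)$ between peers *productive* if $\Psi_v\le(1-\beta)\Psi_u$ and $\Psi_u\ge2/\beta$. Consider such an edge, and let $p$ be the largest value at $u$.

If $p\le\beta\Psi_u/2$, a move leaves $\Psi_u'=(\Psi_u-p)/\lambda$. It reduces $\Psi_u+\Psi_v$ by at least
$$(1-\lambda^{-1})(\Psi_u-p-\lambda\Psi_v)\ge\frac\beta{16}\cdot\frac{3\beta}8\,\Psi_u .$$
If $p>\beta\Psi_u/2$, then $p>1$, so the token can be divided. This gives $\Psi_u'\le\Psi_u-3p/4$ and $\Psi_v'\le p/4+\lambda\Psi_v$. The reduction is at least $p/2-\beta\Psi_v/8\ge\beta\Psi_u/8$. In both cases, the best option gains at least $\beta^2\Psi_u/64$.

Let $\Phi=\sum_v\Psi_v$. There are at most $J\omega_0\le n/2$ tokens, so each set $\{v:\Psi_v>\theta\}$ with $\theta\ge0$ has at most $n/2$ members. Applying Lemma 2 to these sets and integrating over $\theta$ gives
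$$\sum_{(u,v)}(\Psi_u-\Psi_v)^+\ge\psi\Phi ,$$
where the sum is over edges between peers. Edges with $\Psi_v>(1-\beta)\Psi_u$ contribute at most $\beta M\Phi=\psi\Phi/4$. Edges with $\Psi_u<2/\beta$ contribute at most $2Mn/\beta$. This is at most $\psi\Phi/4$ when $\Phi>C_1n$, where $C_1=8M/(\beta\psi)$. In that case, the sum of $\Psi_u$ over productive edges is at least $\psi\Phi/2$.

Each edge between peers is picked by both ends with probability $1/(4M^2)$, and such edges form a matching. So $\Phi$ never increases, and its expected decrease in a split slot is at least $c_1\Phi$ while $\Phi>C_1n$. Consequently, the expectation of $\Phi\,\mathbf 1\{\Phi>C_1n\}$ shrinks by a factor $1-c_1$ in each split slot. By Lemma 3, initially $\Phi\le N^5e^{c_1s}$. After $4s$ split slots,
$$P[\Phi>C_1n]\le N^5e^{-3c_1s}.$$

Suppose that $\Phi\le C_1n$. Since $C_1n<N^2$, all weights equal 1, and each chunk has $\omega_0\ge n/(4J)$ tokens. A peer with $k\ge1$ tokens has $\Psi_v\ge\lambda^{k-1}$. The number of tokens at peers with more than $k_0$ tokens is therefore at most
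$$C_1n\max_{k>k_0}k\lambda^{1-k}=o(n/J).$$
Each chunk thus has at least $n/(8J)$ tokens at the other peers, and each of those peers has at most $k_0$. ∎

### C. Proof of Lemma 5

Fix a chunk $x$, and let $S$ be the set of peers whose list contains $x$. By $(*)$, these peers hold $x$. Initially $|S|\ge n/(8Jk_0)$. In the $l$-th push slot, every list has at most $k_0+Ml$ entries.

Suppose that $|S|\le n/2$, and count the edges from $S$ to $W\setminus S$ on which $x$ is nominated. This count is a sum of independent variables in $[0,M]$, one for each member of $S$. By Lemma 2, its mean is at least $\psi|S|/(k_0+Ml)\ge\sqrt N$. By the Chernoff bound, it is at least half its mean, except with probability $e^{-\sqrt N/(8M)}$. Each head accounts for at most $M$ edges, so $|S|$ grows by a factor of at least
$$1+\frac{\psi}{2M(k_0+Ml)}\ge\exp\Big(\frac{\psi}{4M(k_0+Ml)}\Big).$$
We have $\sum_{l=1}^{4s}(k_0+Ml)^{-1}\ge M^{-1}\log(s/k_0)$. Hence, except with negligible probability, at the end of the epoch
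$$|S|\ge\min\Big\{\frac n2,\ \frac{n}{8Jk_0}\Big(\frac{s}{k_0}\Big)^{\psi/(4M^2)}\Big\}\ge\frac Ns .$$
The last inequality uses $J=\Theta(s)$ and $k_0=O(\log^2s)$. A union bound over $x$ completes the proof. ∎

### D. Proof of Lemma 6

*One carrier.* Its position is a Markov chain. The transition matrix $P_l$ in the $l$-th carry slot is the average of the identity and the $M$ permutation matrices of the layers, so it is doubly stochastic.

We use Cheeger's inequality [22]. In a $d$-regular undirected multigraph in which every set $S$ of at most half the nodes has at least $\phi|S|$ boundary edges, $\sum_{\{u,v\}}(f(u)-f(v))^2\ge\phi^2\|f\|^2/(2d)$ for every $f$ with sum zero. Ignoring directions and taking $d=2M$, we obtain
$$\|f\|^2-\|P_lf\|^2=\sum_u\operatorname{Var}_{P_l(u,\cdot)}(f)\ge\frac{1}{(M+1)^2}\sum_{(u,v)}(f(u)-f(v))^2\ge(1-\rho^2)\|f\|^2 .$$
Thus $\|P_lf\|\le\rho\|f\|$. For large $K$ we have $\rho^s\le1/(2N)$. So after $s$ steps from any start, every node has probability at least $1/(2N)$.

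Now start the chain from the uniform distribution, and let $X$ count its visits to $Z$ in the following $s$ steps. Then $\mathbb EX=y:=s|Z|/N$. The probability of being in $Z$ at two given times $j$ steps apart is at most $(|Z|/N)^2+\rho^j|Z|/N$. Hence $\mathbb EX^2\le y^2+2y/(1-\rho)$, and
$$P[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{1-\rho}{3}\min\{1,y\}.$$
It follows that, from any start, the chain visits $Z$ within $2s$ steps with probability at least $c_2\min\{1,y\}$.

*Many carriers.* For $0\le l\le2s$, let $F_l(u)=1-q/2$, where $q$ is the probability that a chain at $u$ at step $l$ visits $Z$ during steps $l,\dots,2s$. Then $F_l=1/2$ on $Z$, and $F_l=P_{l+1}F_{l+1}$ outside $Z$ for $l<2s$. Define $\Pi_l$ as a product with one factor for each carrier in $\mathcal C$. The factor is $1/2$ if the carrier has visited $Z$ by step $l$. Otherwise it is $F_l$ evaluated at the carrier's position.

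Suppose that a node $u$ has $j$ carriers of the second kind. Their next factors are sampled without replacement from $M+1$ nonnegative numbers whose mean is $P_{l+1}F_{l+1}(u)=F_l(u)$. By Maclaurin's inequality, their expected product is at most $F_l(u)^j$. Different nodes shuffle independently, so $\Pi_l$ is a supermartingale. Therefore
$$\mathbb E\,2^{-Y}=\mathbb E\,\Pi_{2s}\le\Pi_0\le e^{-\mu/2}.$$
Markov's inequality gives $P[Y\le\mu/2]\le(2/e)^{\mu/2}\le e^{-\mu/8}$. ∎

### E. Proof of Proposition 1

Assume the conclusion of Lemma 5. At most $M+1+4Ms\le5Ms$ carriers ever visit the source.

By the Chernoff bound, except with negligible probability, each label is given to at least $N/J$ carriers. For each chunk $x$, apply Lemma 6 to the first half of the epoch, with the carriers labeled $x$ and the set of peers that hold $x$. Subtract the carriers that visit the source. Except with negligible probability, each chunk then has at least $c_2N/(4J)$ live loaded carriers at the midpoint. Condition on such a midpoint state.

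If more than $5Ms$ of these carriers visit a set of peers in the second half, one of them is still live when it does so. By $(*)$, the set then holds that carrier's label.

*Property (S2).* Fix a set $T$ of $L$ peers and a set $X$ of $\lceil J/\Lambda\rceil$ chunks of the batch. At least $c_2N/(4\Lambda)$ live loaded carriers have labels in $X$. Since $c_2^2sL/(4\Lambda)\ge16J$, Lemma 6 applies with $\mu=16J$. As $\mu/2>5Ms$, the probability that $T$ lacks all of $X$ at the end of the epoch is at most $e^{-2J}$. There are at most $N^L2^J$ pairs $(T,X)$, so (S2) fails with probability at most $N^Le^{-J}$.

*Property (S1).* Fix a chunk $x$ and put $z=\lceil\sqrt N\rceil$. For a set $Z$ of $z$ peers, Lemma 6 applies to the live loaded carriers of $x$ with $\mu=c_2^2sz/(4J)=64\epsilon z$. Again $\mu/2>5Ms$, so $Z$ lacks $x$ at the end of the epoch with probability at most $e^{-8\epsilon z}$.

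Now choose $Z$ uniformly and independently of the algorithm. If fewer than $\epsilon n$ peers hold $x$, then $Z$ avoids them with probability at least $(1-2\epsilon)^z\ge e^{-4\epsilon z}$. Hence fewer than $\epsilon n$ peers hold $x$ with probability at most $e^{-4\epsilon z}$. Take a union bound over $x$. ∎

### F. Proof of Proposition 2

Put $\kappa=16(M+1)$ and $g_j=\kappa^{j-L}A$ for $2\le j\le L$. Each $g_j$ is $\Theta(s)$ and at most $s$. Time $t$ means the end of slot $t$. Let $t_j=\max\{0,(i-j-1)E\}$ and $t^*=(i+\Lambda)E$. Define the event
$$\mathcal E_j=\{\Delta_t(T)\le B-g_j\ \text{ for all }T\subseteq W\text{ with }|T|=j\text{ and all }t_j\le t\le t^*\}.$$

*Sets of size $L$.* By Proposition 1, batches $i-\Gamma,\dots,i+\Lambda-4$ are all seeded, except with negligible probability. Suppose that they are, and let $t\in[t_L,t^*]$. The four most recent batches contribute at most $4J$ to the deficit of a set of size $L$. Fewer than $\Lambda$ older batches are unexpired, and by (S2) each contributes at most $J/\Lambda$. The deficit is thus at most $5J\le B-g_L$, so $\mathcal E_L$ holds.

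*From size $j+1$ to size $j$.* Fix $T\subseteq W$ with $|T|=j$ and $2\le j<L$. Consider the slots $t\in(t_{j+1},t^*]$. Call slot $t$ *tense* if
$$\Delta_{t-1}(T)\ge B-2g_j\quad\text{and}\quad\Delta_{t-1}(T\cup\{u\})\le B-g_{j+1}\ \text{ for all }u\in W\setminus T .$$

In a tense ordinary slot, expose the incoming edges of the members of $T$ one at a time, in the order of their layers. For each edge, reveal first its nomination and then its assignment. Call an edge *fresh* if it carries a chunk that $T$ lacked and that no previously exposed edge carries. Edges from the source are fresh.

Consider an edge $(u,v)$ with $u\in W\setminus T$ and $v\in T$. Let $\mathcal B$ consist of the chunks that $v$ lacks but $T$ holds, together with those on previously exposed edges. Then
$$|\mathcal B|\le\Delta_{t-1}(\{v\})-\Delta_{t-1}(T)+ML\le2g_j+ML\le3g_j .$$
If the edge is assigned a chunk outside $\mathcal B$, it is fresh. The number of chunks that $u$ holds and $T$ lacks is
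$$\Delta_{t-1}(T)-\Delta_{t-1}(T\cup\{u\})\ge g_{j+1}-2g_j .$$
So at least $g_{j+1}-2g_j-M\ge(\kappa-3)g_j$ chunks are available on the edge. The edge has a nomination only if it is steep. In that case, the nomination is conditionally uniform over at least $A-M\ge(\kappa-3)g_j$ distinct chunks. The edge fails to be fresh only if the nomination or the random choice in step 3 falls in $\mathcal B$. This has conditional probability at most
$$\frac{6}{\kappa-3}\le\frac{1}{2(M+1)} .$$

At least $M+1$ edges enter $T$. Fix $M+1$ of them, and let $f_t$ be the number of these that are fresh. Given the past, $\mathbb Ef_t\ge M+\frac12$. Define
$$Y_t=\begin{cases}M-f_t&\text{in a tense ordinary slot,}\\-1&\text{in any other ordinary slot,}\\M&\text{in a service slot.}\end{cases}$$
Then $-1\le Y_t\le M$. Write-offs only reduce deficits, so $\Delta_t(T)-\Delta_{t-1}(T)\le Y_t$ in every tense slot.

Any $l$ consecutive slots include at most $4(l/Q+1)$ service slots. Over these $l$ slots, the conditional means of $Y_t$ sum to at most
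$$-\frac l2+\Big(M+\frac12\Big)\cdot4\Big(\frac lQ+1\Big)=-\frac l4+4M+2 .$$
By Azuma's inequality, for a fixed interval of $l\ge g_j/(2M)$ slots,
$$P\Big[\sum Y_t\ge-l/8\Big]\le e^{-\Omega(l)}=e^{-\Omega(s)} . \tag{2}$$

Suppose that $\mathcal E_{j+1}$ holds but $\Delta_t(T)>B-g_j$ for some $t\in[t_j,t^*]$. Let $t'\ge t_{j+1}$ be the earliest time such that the deficit of $T$ is at least $B-2g_j$ throughout $[t',t]$. All $l=t-t'$ slots in $(t',t]$ are tense. There are two cases.

- If $t'>t_{j+1}$, then $\Delta_{t'}(T)<B-2g_j+M$. The sum of the $Y$'s over $(t',t]$ exceeds $g_j-M\ge g_j/2$, which also forces $l\ge g_j/(2M)$.
- If $t'=t_{j+1}$, then $t_{j+1}>0$, because deficits vanish at time 0. Hence $l\ge E$. Since $\Delta_{t'}(T)\le B$, the sum exceeds $-g_j\ge-l/8$.

In both cases, the event in (2) occurs. There are at most $N^L$ sets $T$ and $O(s^2)$ intervals, so $P[\mathcal E_{j+1}\setminus\mathcal E_j]$ is negligible. Therefore $\mathcal E_2$ holds except with negligible probability.

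*Single peers.* Assume $\mathcal E_2$, and let $t$ be a slot in epochs $i,\dots,i+\Lambda$. If $\Delta_{t-1}(\{v\})\le B-M$, peer $v$ cannot overflow in slot $t$. Otherwise, each parent $u\in W$ holds
$$\Delta_{t-1}(\{v\})-\Delta_{t-1}(\{u,v\})>g_2-M\ge M$$
chunks that $v$ lacks. Whatever the type of the slot, all $M$ incoming edges of $v$ then carry distinct chunks that $v$ lacked. Its deficit does not increase, so it does not overflow. ∎

### G. Proof of Proposition 3

Call the chunks of batches $1,\dots,i$ *old*. Let $m_v\le B$ be the number of old chunks that $v$ lacks, and let $\Phi=\sum_vm_v2^{m_v}$. After epoch $i$, this quantity never increases. It is at most $nB2^B\le e^B$.

In a rescue slot, call $v$ *served* if some parent in $W$ holds an old chunk that $v$ lacks. By the rescue rule and $(*)$, a served peer gains an old chunk, so its term in $\Phi$ at least halves.

For an old chunk $x$ and $\theta\ge0$, let
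$$T_{x,\theta}=\{v\in W:\ v\text{ lacks }x,\ 2^{m_v}>\theta\}.$$
Its complement in $W$ has at least $\epsilon n$ members. By Lemma 2, applied to that complement, at least $\psi\epsilon|T_{x,\theta}|$ edges from peers enter $T_{x,\theta}$. For each such edge $(u,v)$, either $u$ holds $x$ or $m_u<m_v$. In both cases $v$ is served. Hence at least a fraction $\psi\epsilon/M$ of $T_{x,\theta}$ is served.

Integrating over $\theta$ and summing over $x$ gives
$$\sum_{v\text{ served}}m_v2^{m_v}\ge\frac{\psi\epsilon}{M}\,\Phi .$$
Each rescue slot thus multiplies $\Phi$ by at most $1-\psi\epsilon/(2M)$. Epochs $i+4,\dots,i+\Lambda$ contain $4s(\Lambda-3)>2MB/(\psi\epsilon)$ rescue slots. After them $\Phi<1$, so $\Phi=0$. ∎

### H. Proof of Corollary 1

For (a), pad the stream with dummy chunks, take $a=b+1$ in Theorem 1, and use a union bound over slots.

For (b), take $a=1$ and put $p=1/N$. Say that batch $i$ *fails* if some peer does not have all its actual chunks at the end of epoch $i+\Lambda$. The proof of Theorem 1 bounds the probability of this event by $p$, conditionally on any history before epoch $i-\Gamma$.

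Let $q_i$ be the probability that none of batches $1,\dots,i$ fails, with $q_i=1$ for $i\le0$. Put $d=\Gamma+\Lambda+1$. The outcomes of the batches up to $i-d$ are determined before epoch $i-\Gamma$, so
$$q_{i-1}-q_i\le p\,q_{i-d}.$$
As in the proof of the Lovász local lemma, induction gives $q_i\ge(1-2p)q_{i-1}$. Indeed, the induction hypothesis implies $q_{i-d}\le(1-2p)^{1-d}q_{i-1}\le2q_{i-1}$.

Hence $q_i>0$ for every $i$. The random choices in a slot have finitely many outcomes. By König's lemma, there is an infinite sequence of outcomes in which no batch fails, and its transmissions form the required schedule. ∎

### I. Proof of Lemma 1

Take $M$ independent uniform Hamiltonian cycles. If the first $m$ form a simple overlay, the next must avoid $2mN$ given ordered pairs to keep it simple. Any $j$ vertex-disjoint pairs are all used with probability $(1+o(1))N^{-j}$, and tuples of pairs that share a vertex contribute $O(1/N)$ to the $j$-th factorial moment. That moment therefore tends to $(2m)^j$, and the number of pairs used is asymptotically Poisson with mean $2m$. So the overlay is simple with probability tending to $e^{-M(M-1)}$. It suffices to show that it is simple and not good with probability $O(N^{-2})$.

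Let $\phi=1/100$. By symmetry, consider sets $S$ of size $k$ with $2\le k\le N/2$. Each layer contributes to $\delta(S)$ the number of intervals that $S$ forms on its cycle.

For $k=2$ and $k=3$, simplicity gives $\delta(S)\ge2M-1$ and $\delta(S)\ge3M-3$, respectively. Both bounds are at least $M+1$.

For $4\le k\le100$, a violating set is a single interval in each of the first two layers. The expected number of such sets is $N^2/\binom Nk=O(N^{-2})$.

For $k>100$, a violating set forms at most $\phi k$ intervals in each of the first two layers. Choosing starting points and lengths, the number of $k$-sets with this property on a given cycle is at most
$$\sum_{j\le\phi k}\binom Nj\binom kj\le\Big[\Big(\frac e\phi\Big)^2\frac Nk\Big]^{\phi k}.$$
The expected number of violating sets is at most the square of this quantity divided by $\binom Nk$, and hence at most
$$\big[(e/\phi)^{4\phi}(k/N)^{1-2\phi}\big]^k\le(k/N)^{k/2}.$$
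Here we used $(100e)^{0.04}<2^{0.48}$. The sum over $100<k\le N/2$ is $O(N^{-2})$. ∎

### J. Proof of Theorem 2

By Lemma 1, there is a $\frac1{100}$-good superposition of $M$ Hamiltonian cycles on $N-1$ nodes. Replace one of its peers, in every layer, by two consecutive peers $u\to v$. Call the result $G'$, and obtain $G''$ by exchanging $u$ and $v$.

Every cut has at least $M$ edges, because the layers are Hamiltonian. Consider a cut whose smaller side has $k\ge2$ nodes. Moving $v$ to the side of $u$ adds at most $M$ edges, so it at most doubles the cut. The result corresponds to a cut of the original overlay with at least $k-1\ge k/2$ nodes on each side. Thus $\delta(S)\ge k/400$.

Fix the coins of a scheme, and measure entropy in symbols. For a peer $y$, let
$$d_y(t)=Mt-H(\text{symbols received by }y\text{ in slots }1,\dots,t).$$
This is nonnegative. It is nondecreasing in $t$, because $y$ receives at most $M$ symbols per slot. If the chunks of slots $1,\dots,t-D$ are delivered with delay $D$, then
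$$d_y(t)\le MD. \tag{3}$$

Suppose that $G'$ is used in slots $t_0+1,\dots,t_0+D+1$, and that the chunks of slots $1,\dots,t_0$ are delivered with delay $D$. By time $t_0+D$, peer $u$ knows all these chunks. It can therefore compute everything that $v$ received up to time $t_0$. In the next $D+1$ slots, $v$ hears only from $u$. So everything that $v$ has received by time $t_0+D+1$ is a function of what $u$ has received by time $t_0+D$. This gives
$$d_v(t_0+D+1)\ge d_u(t_0+D)+M\ge d_u(t_0)+M. \tag{4}$$
The same holds for $G''$ with $u$ and $v$ exchanged.

Now alternate between $G'$ and $G''$ in phases. The downstream peer of one phase is the upstream peer of the next. By (4) and monotonicity, $j$ consecutive phases of length at least $D+1$ leave the downstream peer with $d_y\ge jM$. For $j=D+1$, this contradicts (3).

For (a), give the $j$-th phase length $j$. The contradiction then arises for every $D$.

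For (b), give every phase length $D+1$. For every outcome of the coins, the chunks of at least one of the first $(D+1)^2$ slots are not delivered to all peers with delay $D$. Hence one of these slots fails with probability at least $(D+1)^{-2}$. ∎
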